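# Near-Linear Mixing of Metropolis Randomization for Large Real-Valued Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pattern in a real-valued matrix can be tested against random matrices whose rows and columns have nearly the same value distributions as the data. Ojala et al. generate such matrices by a Metropolis method that penalizes, with a scaling constant $w$, the differences in all row and column distribution functions. They left its convergence time open. We prove that the method, with the single-entry modifications `Change` and `Resample`, mixes rapidly for every fixed $w$ and every $m\times n$ input with $m,n\ge e^{C_0(1+w)}$, where $C_0$ is an absolute constant. The relaxation time is $O(mn)$ and the mixing time is $O(mn\ln^2(mn))$, with constants $e^{O(1+w)}$. With `Change` and a fixed number of histogram bins, the mixing time is $\Theta(mn\ln(mn))$. These bounds follow from a logarithmic Sobolev inequality for convex Lipschitz penalties on cumulative row and column counts. We also show that, unless NP = RP, no sampler runs in time polynomial in $w$, the matrix size and the number of bins.

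**Keywords:** significance testing; real-valued matrix; Markov chain Monte Carlo; mixing time; logarithmic Sobolev inequality

## 1. INTRODUCTION

Randomization tests compare a data mining result with results on random datasets that share chosen statistics with the original. When a Markov chain produces the random datasets, one needs to know how long to run it.

Ojala, Vuokko, Kallio, Haiminen and Mannila [1] considered real-valued matrices, such as gene expression data, and asked for random matrices that approximately preserve the distribution of values in every row and column. Their method *GeneralMetropolis* gives a matrix $X$ the weight $\exp\{-wE(X,A)\}$, where $E$ is the total difference between the row and column distributions of $X$ and those of the data $A$. A coupon collector heuristic led them to predict convergence in about $mn\ln(mn)$ steps divided by the acceptance rate. They regarded a provable convergence time as difficult to obtain, since even the 0–1 case was hard.

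There are reasons to doubt the prediction. Each entry interacts with $m+n-2$ others, and the interactions need not weaken as the matrix grows. The penalty is not smooth. Moreover, with three values it is already NP-complete to decide whether given row and column distributions can be realized [2]. One might therefore expect a critical value of $w$ beyond which some inputs mix slowly.

We show that there is no such value for the modifications `Change` and `Resample`. For each $w$, the chain mixes in nearly linear time on every matrix whose two dimensions exceed a constant depending on $w$. Nothing is assumed about the values in the matrix. For `Change` with a fixed number of histogram bins, the predicted order $mn\ln(mn)$ is correct.

The proof has three ingredients. We introduce an auxiliary chain in which the row determines the rate at which a value arrives in a cell, and the column determines the rate at which a value leaves. We route all its moves through a narrow range of values, which lets us prove positive curvature after averaging over parts of a row and a column. Finally, we turn this averaged bound into a logarithmic Sobolev inequality by applying it to an extremal function and inducting on the number of cells.

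Section 2 reviews earlier work, and Section 3 describes the method and states the mixing results. The auxiliary chain is constructed in Section 4 and analyzed in Section 5. Section 6 derives the mixing times, Section 7 proves the hardness results, and Section 8 lists open problems.

## 2. RELATED WORK

For 0–1 matrices, the value distributions are just the row and column sums, and swap randomization is the standard method [3]. Fu, Qin and Wang [4] recently proved that the swap chain mixes in polynomial time for all sums. With three or more values, swaps need not even connect the state space [1]. Maximum entropy models [5] avoid Markov chains, but impose the statistics only in expectation.

Our distribution is a Holant measure: the cells are the edges of a bipartite graph, and each vertex contributes a weight. For two values and log-concave weights, Chen and Gu [6] proved optimal mixing on graphs of bounded degree. Chen, Chen and Zhang [7] obtained degree-free spectral independence, and linear relaxation times for $b$-matchings, with constants that depend on the vertex capacities. In our problem the degrees, the counts and the number of values are all unbounded. Recent results with many values include line-graph colorings with more colors than the degree [8], and antiferromagnetic Potts models whose interaction weakens as the degree grows [9]. These do not cover a fixed $w$. We know of no earlier polynomial bound for the chains considered here.

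Lemma 5 follows the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta [10]. The use of positive semidefinite interaction kernels in that method comes from Kondratiev, Kuna and Ohlerich [11]; see also Refs. [9,12]. Applying a curvature bound to an extremal function of a logarithmic Sobolev inequality goes back to Rothaus [13]. We have only an integrated curvature bound, and the induction in Lemma 9 compensates for this. The passage to discrete time is due to Miclo [14].

## 3. THE RANDOMIZATION METHOD

In this section we recall the method of Ref. [1] and state our mixing results.

### 3.1. Probability Distribution and Algorithm

Let $A\in[0,1]^{m\times n}$ and $N=mn$. A *line* is a row or a column. Let $D^X_\ell(u)$ be the number of entries of $X$ on line $\ell$ that are at most $u$. The difference measure *GM-Cdf* is

$$E(X,A)=\sum_\ell\int_0^1|D^X_\ell(u)-D^A_\ell(u)|\,du .$$

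Thus $E/N$ is the average Wasserstein distance between corresponding rows plus that between corresponding columns. The measure *GM-CdfHist* with $B$ bins first rounds each entry $x$ of both matrices to $\min(\lfloor Bx\rfloor,B-1)/B$.

New values are proposed from a distribution $\nu$. For `Change`, $\nu$ is uniform on $[0,1]$. For `Resample`, it is the empirical distribution of the entries of $A$.

**Algorithm 1** One step of *GeneralMetropolis*

1. Choose a cell uniformly at random.
2. Form $X'$ from $X$ by replacing that entry with a sample from $\nu$.
3. Move to $X'$ with probability $\min(1,\exp\{-w[E(X',A)-E(X,A)]\})$.

The state space is $(\operatorname{supp}\nu)^{m\times n}$, and the stationary distribution is

$$\pi(dX)=Z^{-1}e^{-wE(X,A)}\,\nu^{\otimes N}(dX).$$

A fixed $w$ is enough for any prescribed average accuracy.

**LEMMA 1:** For *GM-Cdf* with either modification, $\mathbb E_\pi[E/N]\le(2+\ln\lceil w\rceil)/w$.

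**PROOF:** Divide $[0,1]$ into $\lceil w\rceil$ equal intervals, and let $I_e$ contain the entry $A_e$. Since $E\le2\sum_e|X_e-A_e|$, we have $Z\ge\prod_e\exp(-2)\nu(I_e)$. Also $\prod_e\nu(I_e)\ge\lceil w\rceil^{-N}$. This is an equality for `Change`, and for `Resample` it is the entropy bound for a distribution on $\lceil w\rceil$ points. Jensen's inequality gives $w\,\mathbb E_\pi E\le\ln\mathbb E_\pi e^{wE}=-\ln Z$. □

### 3.2. Main Results

For a reversible transition kernel $P$, write $\mathcal E_P(f)=\langle f,(I-P)f\rangle$, with the inner product taken under the stationary distribution. The spectral gap is $\inf_f\mathcal E_P(f)/\operatorname{Var}f$. Let $t_{\rm mix}(\varepsilon)$ be the number of steps needed to come within total variation distance $\varepsilon$ of stationarity from every initial state.

**THEOREM 2:** There is an absolute constant $C_0$ with the following property. Let $w>0$, $K=e^{C_0(1+w)}$, $m,n\ge K$, $A\in[0,1]^{m\times n}$ and $0<\varepsilon<1/2$. Run Algorithm 1 with `Change` or `Resample`, and with *GM-Cdf* or *GM-CdfHist*. Then:

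(a) the spectral gap is at least $1/(KN)$;

(b) $t_{\rm mix}(\varepsilon)\le KN\ln^2(N/\varepsilon)$;

(c) for `Change` with *GM-CdfHist*, $t_{\rm mix}(\varepsilon)\le KN\ln(2B)\ln(N/\varepsilon)$.

For `Change` and fixed $w$ and $B$, the orders in (a) and (c) are optimal. A function of one cell shows that the gap is $O(1/N)$. Also $t_{\rm mix}(1/4)\ge(1-o(1))N\ln N$, because a cell that has not been chosen keeps its initial value, an event of $\pi$-probability zero.

Theorem 2 follows from a more general statement, which permits other penalties and missing entries. Let $V$ be a set of cells, and let $S=\{1,\dots,k\}$, $k\ge2$, be a set of *labels*. Let $\omega_1,\dots,\omega_{k-1}\ge0$ have sum at most $w$. For each line $\ell$ and threshold $t$, let $\psi_{\ell t}:\mathbb Z\to\mathbb R$ be convex and $\omega_t$-Lipschitz. Define a probability distribution on $S^V$ by

$$\mu(x)\propto\exp\Big\{-\sum_\ell\sum_{t=1}^{k-1}\psi_{\ell t}\big(|\{e\in\ell\cap V:x_e\le t\}|\big)\Big\}.\tag{1}$$

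Let $P$ be the Metropolis chain for $\mu$ that proposes a uniform label in a uniform cell.

**THEOREM 3:** Let $K$ be as in Theorem 2. If every line that meets $V$ contains at least $K$ cells of $V$, then for all $f:S^V\to\mathbb R$,

$$\operatorname{Var}_\mu f\le K|V|\,\mathcal E_P(f),\qquad \operatorname{Ent}_\mu f^2\le K|V|(\ln k)\,\mathcal E_P(f).$$

## 4. AN AUXILIARY MARKOV CHAIN

We now construct the chain used to prove Theorem 3, and study it first on a single line.

Put $\Lambda=e^{1+w}$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$, and $X\asymp Y$ if this holds in both directions. Integrals over labels are taken with respect to the uniform probability measure, and $\|g\|^2=\int g(b)^2db$. For a positive weight $\mu$, not necessarily normalized, put

$$\mu[h]=\int\mu(x)h(x)\,dx,\qquad\operatorname{Ent}_\mu h=\mu\big[h\ln(h\,\mu[1]/\mu[h])\big].$$

### 4.1. Line Weights

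Let $r\ge3w$ be a positive multiple of 3, and put $\delta=1/r$ and $\eta=3w\delta\le1$. In Lemma 8 we choose $r\le\Lambda^{O(1)}$. Until then, implicit constants do not depend on $r$.

Split every label into $r$ copies, giving the new thresholds weight zero. This preserves the variance, entropy and form $\mathcal E_P$ of functions of the old labels. It changes $\ln k$ by a factor that can be absorbed into $K$. We may therefore assume that $S$ consists of $r$ consecutive blocks of equal size.

There are three consecutive blocks $H^-,H,H^+$ such that the thresholds inside their union have total weight at most $\eta$. Let $o=\min H$ and

$$T(a)=\{t:\min(a,o)\le t<\max(a,o)\}.$$

The sets $T(a)$ with $a\ge o$ are nested, as are those with $a<o$. Sets from different families are disjoint.

Regard $\xi\in\mathbb Z^S$ as a signed multiset, and write $\xi\pm a$ for adding or removing one copy of $a$. A *line weight* is a function

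$$W(\xi)=\exp\Big\{-\sum_t\psi_t(z_t(\xi))\Big\},\qquad z_t(\xi)=\sum_{a:\,t\in T(a)}\xi_a,$$

where $\psi_t$ is convex and $\omega_t$-Lipschitz. Translates of line weights are line weights.

A *system* consists of a set of cells and line weights $R_i,C_j$ for the rows and columns. Its weight is

$$\mu(x)=\prod_iR_i(\xi_i)\prod_jC_j(\zeta_j),$$

where $\xi_i$ and $\zeta_j$ are the multisets of labels in row $i$ and column $j$. The statistic $z_t$ counts the labels at most $t$ if $t<o$, and those above $t$ otherwise. Since each line has a fixed size, Eq. (1) is a system. Conditioning on some cells gives a system on the remaining cells.

Define

$$\kappa^\pm_{ab}(W,\xi)=\frac{W(\xi)\,W(\xi\pm(a+b))}{W(\xi\pm a)\,W(\xi\pm b)},$$

where $a+b$ is the multiset with elements $a$ and $b$.

**LEMMA 4:** The ratio $W(\xi+a)/W(\xi)$ lies in $[\Lambda^{-1},\Lambda]$, and in $[e^{-\eta},e^\eta]$ if $a\in H^-\cup H\cup H^+$. For either sign, $\Lambda^{-2}\le\kappa^\pm_{ab}\le1$ and the matrix $(1-\kappa^\pm_{ab})_{a,b}$ is positive semidefinite.

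**PROOF:** The logarithm of the ratio is at most $\sum_{t\in T(a)}\omega_t$ in absolute value. Next, $\kappa^\pm_{ab}=\prod_{t\in T(a)\cap T(b)}q_t$, where $-\ln q_t\in[0,2\omega_t]$ is a second difference of $\psi_t$ that does not depend on $a,b$.

Mark each $t$ independently with probability $1-q_t$. If $T(a)$ and $T(b)$ belong to the same nested family, $1-\kappa^\pm_{ab}$ is the probability that both contain a mark. Otherwise it is zero. The matrix is thus a direct sum of two Gram matrices. □

### 4.2. Arrivals and Departures

Let $\sim$ be the adjacency relation of a connected graph on $S$, and give each cell a *speed* $\theta_e>0$. For $e=(i,j)$, let $\nabla_{e,b}f(x)$ be the change in $f$ when $x_e$ is replaced by $b$. Define

$$\rho_{e,b}(x)=\frac{R_i(\xi_i+b)}{R_i(\xi_i)}\cdot\frac{C_j(\zeta_j-x_e)}{C_j(\zeta_j)},\qquad Lf=\sum_e\theta_e\int_{b\sim x_e}\rho_{e,b}\nabla_{e,b}f\,db .$$

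A *move* is a triple $\gamma=(e,a,b)$ with $a\sim b$. For a labeling $y$ of the other cells, put

$$\mu_\gamma(y)=\mu(y,a)\rho_{e,b}(y,a),\qquad f_\gamma(y)=f(y,b)-f(y,a).$$

Then $\mu_\gamma$ is itself a system: delete $e$ and replace $R_i$ by $R_i(\,\cdot+a+b)$. This is symmetric in $a$ and $b$, so $L$ is reversible.

Write $\int_e$ for $\frac12\iint_{a\sim b}da\,db$ over the moves at $e$. For distinct cells $e,e'$ define

$$\mathcal E_e(f)=\int_e\mu_\gamma[f_\gamma^2],\qquad\mathcal E_{ee'}(f)=\int_e\int_{e'}(\mu_\gamma)_{\gamma'}\big[((f_\gamma)_{\gamma'})^2\big].$$

The Dirichlet form of $L$ is $\mathcal E^\theta(f)=-\mu[fLf]=\sum_e\theta_e\mathcal E_e(f)$. Finally, let

$$\mathcal Q_e(f)=\mu\Big[\iint_{b,b'\sim x_e}\big(\kappa^+_{bb'}(R_i,\xi_i)+\kappa^-_{x_ex_e}(C_j,\zeta_j)-1\big)\rho_{e,b}\rho_{e,b'}\nabla_{e,b}f\,\nabla_{e,b'}f\,db\,db'\Big].$$

**LEMMA 5:** With the first sum taken over ordered pairs,

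$$\mu[(Lf)^2]\ge\sum_{e\ne e'}\theta_e\theta_{e'}\mathcal E_{ee'}(f)+\sum_e\theta_e^2\mathcal Q_e(f).$$

**PROOF:** Fix $x$ and put $J_{e,b}=\theta_e\rho_{e,b}\nabla_{e,b}f\cdot\mathbf 1_{b\sim x_e}$. Define two kernels on pairs $(e,b),(e',b')$. Let $U=1-\kappa^+_{bb'}(R_i,\xi_i)$ if both cells lie in row $i$, and let $U'=1-\kappa^-_{x_ex_{e'}}(C_j,\zeta_j)$ if both lie in column $j$. All other entries are zero. Both kernels are positive semidefinite by Lemma 4, so

$$(Lf)^2\ge\sum_{e,e'}\iint(1-U-U')J_{e,b}J_{e',b'}\,db\,db'.$$

The terms with $e=e'$ integrate to $\theta_e^2\mathcal Q_e(f)$.

If $e\ne e'$, at most one of $U,U'$ is nonzero. Let $a=x_e$, $a'=x_{e'}$, $\gamma=(e,a,b)$ and $\gamma'=(e',a',b')$. In each case the definitions give

$$\mu(x)\rho_{e,b}\rho_{e',b'}(1-U-U')=(\mu_\gamma)_{\gamma'}.$$

The right side is the same at all four corners of $\{a,b\}\times\{a',b'\}$. The products of the two differences of $f$ leaving these corners sum to $((f_\gamma)_{\gamma'})^2$. Symmetrizing over the corners gives $\theta_e\theta_{e'}\mathcal E_{ee'}(f)$. □

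### 4.3. A Single Line

A *one-line law* is a probability distribution proportional to $W(\xi)\prod_e\varphi_e(x_e)$, where $W$ is a line weight, $\xi$ is the multiset of all labels, and $\Lambda^{-1}\le\varphi_e\le\Lambda$. In a system, the conditional distribution of some cells of one line, given all other cells, is a one-line law. The factors $\varphi_e$ come from the crossing lines.

Write $\operatorname{Var}_e$ for the variance in coordinate $e$ under the uniform distribution on $S$.

**LEMMA 6:** Every one-line law satisfies $\operatorname{Var}f\lesssim\sum_e\mathbb E\operatorname{Var}_ef$.

**PROOF:** Put the cells in one column with weight $W$. Give each cell its own row, with weight $\xi\mapsto\prod_a\varphi_e(a)^{\xi_a}$. These rows have $\kappa^+\equiv1$, so the proof of Lemma 5 applies. With the complete graph on $S$ and unit speeds,

$$\mathcal Q_e(f)\asymp\mathbb E\Big(\int\varphi_e(b)\nabla_{e,b}f\,db\Big)^2\asymp\mathbb E(f-M_e)^2,$$

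where $M_e$ is the $\varphi_e$-weighted mean of $f$ in coordinate $e$. The conditional density of $x_e$ is $\asymp1$, and $M_e$ does not depend on $x_e$. Hence $\mathcal Q_e(f)\gtrsim\mathbb E\operatorname{Var}_ef\asymp\mathcal E_e(f)$.

Thus $\mathbb E(Lf)^2\gtrsim\sum_e\mathcal E_e(f)$. Applied to eigenfunctions, this shows that the spectral gap of $L$ is $\gtrsim1$, which proves the claim. □

The next lemma implies that one label of a long line is almost independent of the multiset of all its labels.

**LEMMA 7:** Consider a one-line law with a cell $0$ for which $\varphi_0\equiv1$, and a set $F$ of $s$ other cells. Suppose that, for every $e\in F$, the function $h$ is unchanged when $x_0$ and $x_e$ are exchanged. Then for all $g:S\to\mathbb R$,

$$|\operatorname{Cov}(g(x_0),h)|\lesssim s^{-1/2}\|g\|(\mathbb Eh^2)^{1/2}.$$

**PROOF:** We may assume $\mathbb Eh=0$. Put $Y_g=s^{-1}\sum_{e\in F}g(x_e)/\varphi_e(x_e)$. The probability of $x$ divided by $\varphi_e(x_e)$ is symmetric in $x_0$ and $x_e$. Therefore $\mathbb E[g(x_0)Y_1h]=\mathbb E[Y_gh]$, or equivalently,

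$$\mathbb EY_1\cdot\mathbb E[g(x_0)h]=\mathbb E[(Y_g-\mathbb EY_g)h]-\mathbb E[g(x_0)(Y_1-\mathbb EY_1)h].$$

Lemma 6 gives $\operatorname{Var}Y_g\lesssim\|g\|^2/s$. Since $Y_1$ does not involve $x_0$, whose conditional density is $\lesssim1$, we also have $\mathbb E[g(x_0)^2(Y_1-\mathbb EY_1)^2]\lesssim\|g\|^2/s$. The result follows from Cauchy–Schwarz and $\mathbb EY_1\ge\Lambda^{-1}$. □

## 5. ANALYSIS OF THE AUXILIARY CHAIN

From now on, $a\sim b$ means that exactly one of $a,b$ lies in $H$. We first bound $\mathcal Q_e$ from below, using a small fraction of the terms $\mathcal E_{ee'}$. What remains of these terms then controls the entropy.

### 5.1. The Contribution of One Cell

**LEMMA 8:** One can choose $r$ and $K_0$, depending only on $w$ and at most $\Lambda^{O(1)}$, so that the following holds in every system. Suppose that both lines $\ell$ through $e$ have sizes $d_\ell\ge K_0$. Put $\sigma_{ee'}=K_0/d_\ell$ if $e'$ shares the line $\ell$ with $e$, and $\sigma_{ee'}=0$ otherwise. Then

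$$\mathcal Q_e(f)\ge\frac2{K_0}\mathcal E_e(f)-\sum_{e'\ne e}\sigma_{ee'}\mathcal E_{ee'}(f).$$

**PROOF:** Let $\mu_0$ be the system obtained by deleting $e$ and keeping all line weights. Let $R,C$ be the weights of the row and column of $e$. For a labeling $y$ of the remaining cells, let $\xi,\zeta$ be the multisets on these two lines, and put $v_a=C(\zeta+a)/C(\zeta)$. We have $v_a\asymp1$ and $\mu(y,a)\asymp\mu_\gamma(y)\asymp\mu_0(y)$ for every move $\gamma$ at $e$.

Define functions of $y$ with values in $L^2(S)$ by

$$g_a(b)=(f(y,b)-f(y,a))\mathbf 1_{b\notin H}\quad(a\in H),\qquad g_*=\operatorname{avg}_ag_a,$$

where $\operatorname{avg}_a$ is the average over $a\in H$. Put

$$G=\operatorname{avg}_a\mu_0[\|g_a\|^2],\qquad G_*=\mu_0[\|g_*\|^2].$$

Then $\mathcal E_e(f)\asymp\delta G$. Below, $c\ge1$ is one sufficiently large absolute constant.

*Step 1: States with $x_e\notin H$.* Let $x_e=b\notin H$. For $a,a'\in H$, Lemma 4 gives $\rho_{e,a}=e^{O(\eta)}/v_b$ and $\kappa^+_{aa'}=1+O(\eta)$. The coefficient of $g_a(b)g_{a'}(b)$ in the integrand of $\mathcal Q_e$ is therefore $v_b^{-2}(\kappa^-_{bb}+O(\eta))$. Since $\int_Hg_a\,da=\delta g_*$ and $\eta\lesssim\delta$, these states contribute at least

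$$\Lambda^{-c}\delta^2G_*-\Lambda^c\delta^3G.\tag{2}$$

*Step 2: States with $x_e\in H$.* These contribute $\delta\operatorname{avg}_a(I_a-I'_a)$, where

$$I_a=\mu_0\Big[v_a^{-1}\iint\frac{R(\xi+a+b+b')}{R(\xi)}\,g_a(b)g_a(b')\,db\,db'\Big]$$

and

$$0\le I'_a\lesssim\mu_0[(1-\kappa_a)\|g_a\|^2],\qquad\kappa_a=\frac{C(\zeta+a)C(\zeta-a)}{C(\zeta)^2}.$$

We estimate both terms by averaging. Let $F$ be a set of $s=r^4$ cells other than $e$, all in the row of $e$ or all in its column. A superscript $F$ denotes conditional expectation under $\mu_0$, given the cells outside $F$.

Every $h:S\to\mathbb R$ satisfies

$$\operatorname{Var}h\le\frac1{\delta(1-\delta)}\int_H\int_{S\setminus H}(h(b)-h(a))^2\,db\,da,$$

as one sees by centering $h$ at its mean over $H$. Combining this with Lemma 6 gives

$$\Delta_F:=\operatorname{avg}_a\mu_0[\|g_a-g_a^F\|^2]\lesssim\delta^{-2}\sum_{e'\in F}\mathcal E_{ee'}(f).\tag{3}$$

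*Step 3: Averaging over the row.* Take $F$ in the row. Replacing $g_a$ by $g_a^F$ changes $\operatorname{avg}_aI_a$ by an amount

$$\lesssim(G\Delta_F)^{1/2}\le\delta^2G+\delta^{-2}\Delta_F.$$

Now fix $a$ and the cells outside $F$. This fixes $v_a$ and $g=g_a^F$. Extend the conditional one-line law on $F$ by two new cells $0,0'$ with $\varphi_0=\varphi_{0'}\equiv1$, using the weight $R(\xi+a+x_0+x_{0'})$. Write $\mathbb E'$ for expectation under the extended law. After the replacement, the conditional expectation of the bracket in $I_a$ is $Z'\,\mathbb E'[g(x_0)g(x_{0'})]$, with $Z'\asymp1$. The two new cells have the same marginal, so Lemma 7 gives

$$\mathbb E'[g(x_0)g(x_{0'})]\ge(\mathbb E'g(x_0))^2-\Lambda^{O(1)}\delta^2\|g\|^2.$$

By construction, $g=g_*^F+\lambda\mathbf 1_{S\setminus H}$ for a scalar $\lambda$. The density of $x_0$ is $\asymp1$, so $|\lambda|\lesssim|\mathbb E'g(x_0)|+\|g_*^F\|$. Hence

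$$\|g\|^2\lesssim(\mathbb E'g(x_0))^2+\|g_*^F\|^2.$$

We use this bound on a fraction $\tau\in[0,1]$ of the square $(\mathbb E'g(x_0))^2$ and discard the rest. Since $\operatorname{avg}_a\mu_0[\|g_a^F\|^2]=G-\Delta_F$ and $\mu_0[\|g_*^F\|^2]\le G_*$, we obtain

$$\operatorname{avg}_aI_a\ge\tau(\Lambda^{-c}G-\Lambda^cG_*)-\Lambda^c(\delta^2G+\delta^{-2}\Delta_F).\tag{4}$$

*Step 4: Averaging over the column.* Take a set $F'$ of $s$ cells in the column. Pointwise we know only that $1-\kappa_a\lesssim\delta$. We claim that

$$(1-\kappa_a)^{F'}\lesssim\delta^2.\tag{5}$$

Put $h(\zeta)=\ln(C(\zeta)/C(\zeta-a))$. Then $|h|\le\eta$ and

$$1-\kappa_a\le-\ln\kappa_a=h(\zeta)-h(\zeta+a).$$

The function $h$ depends only on the statistics $z_t$ with $t\in T(a)$. For $b\in H^-$ the set $T(b)$ is disjoint from $T(a)$, so $h(\zeta+b)=h(\zeta)$. For $b\in H^+$ it contains $T(a)$, so $h(\zeta+b)=h(\zeta+a)$.

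Extend the conditional one-line law on $F'$ by a cell $0$ with $\varphi_0\equiv1$, using the weight $C(\zeta+x_0)$. Apply Lemma 7 to $h(\zeta+x_0)$ and the indicators of $H^-$ and $H^+$. The events $x_0\in H^\pm$ have probability $\asymp\delta$, so

$$\big|\mathbb E'[h(\zeta)\mid x_0\in H^-]-\mathbb E'[h(\zeta+a)\mid x_0\in H^+]\big|\lesssim\eta(\delta s)^{-1/2}\le\eta\delta.$$

Given either event, the law of the labels in $F'$ has density between $e^{-2\eta}$ and $e^{2\eta}$ with respect to the unextended law. Returning to the unextended law thus changes each expectation by $O(\eta^2)$. This proves Eq. (5).

As $g_a^{F'}$ does not depend on the cells of $F'$, and $0\le1-\kappa_a\le1$, it follows that

$$\operatorname{avg}_aI'_a\le\Lambda^c(\delta^2G+\Delta_{F'}).\tag{6}$$

*Step 5: Choice of parameters.* Combine Eqs. (2), (3), (4) and (6) with $\tau=\Lambda^{-2c}\delta$. The terms in $G_*$ cancel, leaving

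$$\mathcal Q_e(f)\ge\delta^2(\Lambda^{-3c}-3\Lambda^c\delta)G-\Lambda^{O(1)}\delta^{-3}\sum_{e'\in F\cup F'}\mathcal E_{ee'}(f).$$

Choose $r=6\lceil\Lambda^{4c}\rceil$, so that the first term is $\gtrsim\mathcal E_e(f)$. Finally, average over uniformly chosen $F$ and $F'$. Each other cell of a line $\ell$ through $e$ is chosen with probability $s/(d_\ell-1)$. The lemma follows with a sufficiently large $K_0=\Lambda^{O(1)}$ exceeding $s$. □

Suppose that all nonempty lines have at least $K_0$ cells and that all speeds lie in $[1/2,1]$. Lemmas 5 and 8 then give

$$\mu[(Lf)^2]\ge\frac1{K_0}\mathcal E^\theta(f)+\sum_{e\ne e'}\theta_e(\theta_{e'}-\sigma_{ee'})\mathcal E_{ee'}(f).\tag{7}$$

### 5.2. The Logarithmic Sobolev Inequality

The last sum in Eq. (7) consists of Dirichlet forms of the smaller systems $\mu_\gamma$, with slightly reduced speeds. This suggests induction. Repeated deletions shorten the lines and lower the speeds, so we keep a charge on each line and remove the whole line when its charge becomes large.

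Put $\beta=\ln(k\Lambda^4)$. In every system, each label has conditional probability at least $e^{-\beta}$ given the other cells.

**LEMMA 9:** If every nonempty line of a system has at least $48K_0$ cells, then

$$\operatorname{Ent}_\mu f^2\le99K_0^2\beta\sum_e\mathcal E_e(f).$$

**PROOF:** Let $n_\ell$ be the sizes of the nonempty lines. Consider any system on a subset of the given cells, with line sizes $d_\ell$. A *charge* is a vector $(\chi_\ell)$ with

$$n_\ell\le\chi_\ell+d_\ell\le4n_\ell .$$

It determines speeds and a potential:

$$\theta_e=1-\frac1{16}\sum_{\ell\ni e}\frac{\chi_\ell}{n_\ell}\in[1/2,1],\qquad\Phi=\sum_{\ell:\,d_\ell>0}\chi_\ell\ge0.$$

Let $\alpha=1/(99K_0^2\beta)$. We prove by induction on the number of cells that every such system and charge satisfy

$$\alpha\operatorname{Ent}_\mu f^2\le\mathcal E^\theta(f)+\alpha\beta\Phi\,\mu[f^2].\tag{8}$$

The lemma is the case of the original system with $\chi=0$. With no cells, Eq. (8) is trivial. Otherwise, normalize $\mu$ so that $\mu[1]=1$.

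*Case 1: Some line has $\chi_\ell\ge2d_\ell>0$.* Condition on its labels. Each labeling has probability at least $e^{-\beta d_\ell}$. By the chain rule, $\operatorname{Ent}_\mu f^2$ therefore exceeds the mean conditional entropy by at most $\beta d_\ell\,\mu[f^2]$.

In the conditional systems, add one to the charge of a line for each cell that it loses. This gives a valid charge and increases no speed. The new potential is at most $\Phi-\chi_\ell+d_\ell\le\Phi-d_\ell$. Conditioning does not change the rates $\rho$ of the remaining cells. Averaging the induction hypothesis now gives Eq. (8).

*Case 2: Every nonempty line has $\chi_\ell<2d_\ell$.* Then $d_\ell>n_\ell/3$, so Eq. (7) applies.

For a move $\gamma$ at $e$, give $\mu_\gamma$ the charge obtained by adding $48K_0$ on both lines through $e$. This is valid because $3d_\ell+48K_0\le4n_\ell$. The speeds on these lines decrease by $3K_0/n_\ell\ge K_0/d_\ell$, and the potential increases by at most $96K_0$. By induction,

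$$\alpha\int_e\operatorname{Ent}_{\mu_\gamma}f_\gamma^2\le\sum_{e'\ne e}(\theta_{e'}-\sigma_{ee'})\mathcal E_{ee'}(f)+\alpha\beta(\Phi+96K_0)\mathcal E_e(f).\tag{9}$$

Let $D$ be the maximum of $\alpha\mu[f^2\ln f^2]-\mathcal E^\theta(f)$ subject to $\mu[f^2]=1$. We must show that $D\le\alpha\beta\Phi$, and may assume $D>0$. Choose a maximizer $f\ge0$, which is possible because passing to $|f|$ does not increase $\mathcal E^\theta$. It is nonconstant, so $\mathcal E^\theta(f)>0$.

The functional is continuously differentiable, and its Lagrange equation is

$$-Lf=\alpha f\ln f^2-Df,$$

with $0\ln0=0$. Taking the inner product with $-Lf$ gives

$$\mu[(Lf)^2]=\alpha\sum_e\theta_e\int_e\mu_\gamma[f_\gamma\,(f\ln f^2)_\gamma]-D\,\mathcal E^\theta(f).\tag{10}$$

For $\gamma=(e,a,b)$, put $h(y)=f(y,a)^2+f(y,b)^2$. The mean value theorem gives $f_\gamma(f\ln f^2)_\gamma\le f_\gamma^2(2+\ln h)$, where both sides are read as zero if $h=0$. Since $\Lambda^{-2}\le\rho\le\Lambda^2$, we have $\mu_\gamma[h]\le2k\Lambda^2$ and $\mu_\gamma[1]\ge\Lambda^{-6}$. The variational inequality for entropy therefore yields

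$$\mu_\gamma[f_\gamma(f\ln f^2)_\gamma]\le\operatorname{Ent}_{\mu_\gamma}f_\gamma^2+\big(2+\ln(2k\Lambda^8)\big)\mu_\gamma[f_\gamma^2]\le\operatorname{Ent}_{\mu_\gamma}f_\gamma^2+3\beta\,\mu_\gamma[f_\gamma^2].$$

Insert this and Eq. (9) into Eq. (10), and compare with Eq. (7). All terms $\mathcal E_{ee'}$ cancel. Dividing by $\mathcal E^\theta(f)$, we obtain

$$D\le\alpha\beta\Phi+\alpha\beta(96K_0+3)-1/K_0\le\alpha\beta\Phi.\qquad\square$$

**PROOF OF THEOREM 3:** Take unit speeds. Applied to eigenfunctions, Eq. (7) gives $\operatorname{Var}_\mu f\le K_0\sum_e\mathcal E_e(f)$. Lemma 9 gives the corresponding bound for entropy. Since $\mu_\gamma(y)\le\Lambda^2\min(\mu(y,a),\mu(y,b))$, we have

$$\sum_e\mathcal E_e(f)\le\Lambda^2|V|\,\mathcal E_P(f).$$

Both inequalities follow, because $K_0\lesssim1$ and $\beta\lesssim\ln k$. □

## 6. MIXING TIME ON REAL-VALUED MATRICES

We first bound the mixing time of the chain on labels, and then transfer the bound to Algorithm 1. Each step may enlarge $C_0$.

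**PROOF OF THEOREM 2:** *The chain on labels.* Each single-cell Metropolis update is a positive semidefinite operator. Indeed, $\min(\mu(y,a),\mu(y,b))$ is a positive semidefinite kernel in $a,b$, and rejections add a nonnegative diagonal. Hence $\mathcal E_{P^2}\ge\mathcal E_P$.

Following Ref. [14], apply the inequality $\operatorname{Var}g\le\operatorname{Ent}g^2$, valid for $g\ge0$, to $g=\sqrt f$ under $P(x,\cdot)$. Averaging over $x$ and using Theorem 3 gives

$$\operatorname{Ent}_\mu Pf\le\operatorname{Ent}_\mu f-\mathcal E_{P^2}(\sqrt f)\le\Big(1-\frac1{KN\ln k}\Big)\operatorname{Ent}_\mu f .$$

The initial relative entropy is at most $\beta N$. By Pinsker's inequality,

$$t_{\rm mix}(\varepsilon)\lesssim N\ln k\cdot\ln\frac{N\ln k}{\varepsilon}.\tag{11}$$

*The modification `Resample`.* Take $k=N$, and let label $a$ represent the $a$th smallest entry of $A$. Let $Q(a)$ be this entry, rounded if *GM-CdfHist* is used. Then

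$$wE=\sum_\ell\sum_t\omega_t\,\Big||\{e\in\ell:x_e\le t\}|-D_\ell^A(Q(t))\Big|,\qquad\omega_t=w\,(Q(t+1)-Q(t)),\tag{12}$$

where $A$ is also rounded in the histogram case. This has the form of Eq. (1), and Algorithm 1 is a projection of the chain on labels. Theorem 3 and Eq. (11) give (a) and (b).

*The modification `Change` with histograms.* Let $k\ge2$ be a multiple of $B$, and let the labels represent $k$ equal subintervals of $[0,1]$. Equation (12) holds with $Q(a)$ equal to the rounded value on interval $a$. The variance bound of Theorem 3 is independent of $k$, and step functions are dense in $L^2(\pi)$. This proves (a).

For mixing, take $k=2B$. Given the proposed cells and labels and the acceptance decisions, the entries that have been replaced are independent and uniform in their intervals. The same holds for all entries under $\pi$, given the labels. Every proposal is accepted with probability at least $e^{-2w}$. Thus some cell remains unreplaced after $t$ steps with probability at most $N\exp(-te^{-2w}/N)$. Consequently Eq. (11), with $k=2B$, also holds for the real-valued chain.

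*Fine histograms and GM-Cdf.* Let $B_0=\lceil(\Lambda N/\varepsilon)^c\rceil$ for a large absolute constant $c$, so that $\ln B_0\lesssim\ln(N/\varepsilon)$. If $B\le B_0$, the preceding bound gives (b) and (c).

Rounding to $B$ bins changes $E$ by at most $4N/B$. Hence *GM-Cdf*, and *GM-CdfHist* with $B>B_0$, differ uniformly by at most $8N/B_0$ from the measure with $B_0$ bins. The corresponding transition kernels and stationary distributions differ by $O(wN/B_0)$ in total variation.

The chain with $B_0$ bins is within $\varepsilon/2$ of stationarity after $t\lesssim N\ln^2B_0$ steps, with an implicit constant independent of $c$. The accumulated error $O((t+1)wN/B_0)$ is below $\varepsilon/2$ when $c$ is large. This proves (b) and (c) in the remaining cases. Finally, letting $B\to\infty$ in the variance bound proves (a) for *GM-Cdf*. □

## 7. HARDNESS FOR LARGE SCALING CONSTANTS

For large $n\times n$ matrices, Theorem 2 gives polynomial mixing whenever $w$ is at most a small constant times $\ln n$. We now show that some restriction on $w$ is necessary for every sampler. The hardness of realizing given distributions [2] does not directly imply this, because our input $A$ is already a realization.

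Below, a *sampler* is a randomized algorithm with total variation error at most $1/4$. A sampler for $\pi$ need only output the bins of the entries.

**THEOREM 10:** Let $\pi$ be the distribution for `Change` with *GM-CdfHist*.

(a) Unless NP = RP, there is no polynomial-time sampler for the uniform distribution on matrices with exactly the row and column multisets of a given matrix.

(b) Unless NP = RP, there is no sampler for $\pi$ with running time polynomial in $N$, $B$ and $w$.

(c) Under the randomized exponential time hypothesis, there is no polynomial-time sampler for $\pi$ on $n\times n$ matrices with $B,w\le(\ln n)^{10}$.

**PROOF:** We reduce from maximum independent set. Given a simple graph with $p$ vertices, attach $p+3$ new pendant edges to each vertex. Order the edges at each original vertex $v$ cyclically, and write $t^+$ for the successor of $t$ at $v$.

Create a row for each original vertex, a row and a column for each edge $t$, and another row and column $t'$ for each new pendant edge $t$. We use the following distinct nonzero values, each of which occupies two cells.

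| Value | Cells when off | Cells when on |
|---|---|---|
| $[v,t]$, for an edge $t$ at $v$ | $(v,t),\ (t,t^+)$ | $(v,t^+),\ (t,t)$ |
| $[t']$, for a new pendant edge $t$ at $v$ | $(t,t'),\ (t',t^+)$ | $(t,t^+),\ (t',t')$ |

The off cells are all distinct. Let $A$ have every value off, and zeros elsewhere. A matrix has the same row and column multisets as $A$ precisely when every value is on or off and no two values use the same cell. The possible collisions impose three conditions.

1. If $[v,t]$ is on, then $[v,t^+]$ is on. Hence all values $[v,t]$ at a vertex $v$ have the same state.
2. Adjacent vertices are not both on.
3. The value $[t']$ can be on only if its vertex is on.

Each independent set $I$ therefore corresponds to exactly $2^{(p+3)|I|}$ matrices. There are at most $2^p$ independent sets, so at least $7/8$ of the matrices encode a maximum one. This proves (a).

Let the nonzero values be $1/B,\dots,(B-1)/B$, where $B=O(p^2)$, and pad $A$ with zeros to size $n\times n$. A rounded matrix with $E=d/B$ has weight $e^{-wd/B}$, and $d$ is an integer. It has at most $2B+d$ nonzero entries. For $d\ge1$ there are thus at most $(1+Bn^2)^{(2B+1)d}$ such matrices. Choose

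$$w=\lceil B(2B+2)\ln(1+Bn^2)\rceil=O(p^4\ln n).$$

The total weight of the matrices with $d\ge1$ is at most $1/(Bn^2)\le1/8$. Each matrix with $d=0$ has weight one. A sampler for $\pi$ hence finds a maximum independent set with probability at least $1/2$.

Taking $n=O(p^2)$ proves (b). For (c), take $n=2^{\lceil\sqrt p\rceil}$. For large $p$ we have $B,w\le(\ln n)^{10}$, and the sampler solves maximum independent set in randomized time $2^{O(\sqrt p)}$. The hypothesis excludes time $2^{o(p)}$ [15]. □

## 8. CONCLUDING REMARKS

We have shown that *GeneralMetropolis*, with `Change` or `Resample` and either cdf measure, converges in nearly linear time for every fixed $w$ on every input whose two dimensions are large enough. For `Change` with histograms on $n\times n$ matrices, sampling takes polynomial time up to $w=c\ln n$ for an absolute constant $c>0$. Under the randomized exponential time hypothesis, and with the number of bins allowed to grow, this range cannot be extended to $(\ln n)^{10}$.

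The results describe how the running time scales. The constant $K$ is far too large to certify the run lengths used in the experiments of Ref. [1].

Several questions remain. The proof needs both dimensions to be large, and it leaves a factor $\ln N$ between the upper and lower bounds for `Change` with *GM-Cdf*. It does not cover the modifications `Add`, `Rotate` and `Mask`, or the measure based on means and variances. The case of `Rotate` is particularly interesting, since it adds an exact constraint on the multiset of all entries.

## REFERENCES

[1] M. Ojala, N. Vuokko, A. Kallio, N. Haiminen, and H. Mannila, Randomization methods for assessing data analysis results on real-valued matrices, Stat Anal Data Min 2(4) (2009), 209–230.

[2] C. Dürr, F. Guiñez, and M. Matamala, Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard: a solution to the 2-atom problem in discrete tomography, SIAM J Discrete Math 26(1) (2012), 330–352.

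[3] A. Gionis, H. Mannila, T. Mielikäinen, and P. Tsaparas, Assessing data mining results via swap randomization, ACM Trans Knowl Discov Data 1(3) (2007).

[4] W. Fu, Q. Qin, and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636, 2026.

[5] T. De Bie, Explicit probabilistic models for databases and networks, arXiv:0906.5148, 2009.

[6] Z. Chen and Y. Gu, Fast sampling of $b$-matchings and $b$-edge covers, In Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2024.

[7] X. Chen, Z. Chen, and X. Zhang, Degree-free spectral independence for log-concave Holant measures, arXiv:2609.18835, 2026.

[8] A. Haqi, Sampling line-graph colorings with constant extra colors, arXiv:2609.27440, 2026.

[9] Z. Chen and S. Wang, High-dimensional ultra-log-concave distributions, arXiv:2609.23994, 2026.

[10] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, J Funct Anal 232 (2006), 222–258.

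[11] Y. Kondratiev, T. Kuna, and N. Ohlerich, Spectral gap for Glauber type dynamics for a special class of potentials, Electron J Probab 18 (2013).

[12] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller, A simple proof of rapid mixing on random regular graphs beyond uniqueness, arXiv:2606.27545, 2026.

[13] O. S. Rothaus, Hypercontractivity and the Bakry–Emery criterion for compact Lie groups, J Funct Anal 65 (1986), 358–367.

[14] L. Miclo, Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies, In Séminaire de Probabilités XXXI, Springer, 1997, 136–167.

[15] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J Comput Syst Sci 63(4) (2001), 512–530.
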